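# On the exact generalized Jacobians of the proximal mappings of fused lasso and submodular regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semismooth Newton methods for fused lasso problems use a substitute for the Clarke Jacobian of the proximal mapping, constructed in [Li, Sun and Toh, arXiv:1706.08732]. We determine the Clarke Jacobian itself, for the fused lasso on any weighted graph and, more generally, for the Lovász extension of any submodular function plus an $\ell_1$ term. Firstly, we identify the smallest multifunction with the exact local expansion property of that substitute, and give a radius on which the expansion holds. Secondly, we describe the Clarke Jacobian at any point by a linear system with at most $3N^2$ inequalities, where $N$ counts the connected convex sets of an order attached to the point. Thirdly, we prove that every linear description, even with auxiliary variables, needs at least $N^c$ inequalities, where $c>0$ is an absolute constant. Our description is therefore optimal up to a polynomial for each regularizer and at each point. For the classical fused lasso we obtain a description without auxiliary variables and an $O(n^2)$ membership test, whereas membership is NP-hard on stars.

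## 1 Introduction

Let $G$ be a graph on $[n]:=\{1,\dots,n\}$ with edge weights $w_{ij}>0$, and let $\lambda_1\ge 0$. The fused lasso regularizer of $G$ is

$$p(x)=\lambda_1\|x\|_1+\sum_{\{i,j\}\in E(G)}w_{ij}|x_i-x_j|,\qquad x\in\Re^n. \tag{1}$$

A path with all weights equal to $\lambda_2$ gives the classical regularizer $\lambda_1\|x\|_1+\lambda_2\|Bx\|_1$, where $(Bx)_k=x_k-x_{k+1}$. A complete graph gives the clustered lasso. In this paper, we study the larger class

$$p(x)=f(x)+\sum_{i=1}^n g(x_i), \tag{2}$$

where $f$ is the Lovász extension of a submodular function $F:2^{[n]}\to\Re$ with $F(\emptyset)=0$, and $g:\Re\to(-\infty,+\infty]$ is a proper polyhedral convex function.

Second order methods for problems regularized by $p$ require a generalized Jacobian of $\mathrm{Prox}_p$. For the classical fused lasso, Li, Sun and Toh [20] built one on the work of Han and Sun [16]. Write $x=\mathrm{Prox}_{\lambda_2\|B\cdot\|_1}(v)=v-B^Tz$. Their set $\mathcal M(v)$ consists of the products $\Theta P$, where $\Theta\in\partial_B\mathrm{Prox}_{\lambda_1\|\cdot\|_1}(x)$ and $P$ averages over the pieces of a partition of the path. The partition cuts every edge with $x_k\ne x_{k+1}$, and any further edges with $|z_k|=\lambda_2$. Their main theorem [20, Theorem 1] asserts that $\mathcal M$ is upper semicontinuous, that its values are nonempty compact sets of symmetric positive semidefinite matrices, and that for all $u$ near $v$,

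$$\mathrm{Prox}_p(u)-\mathrm{Prox}_p(v)=M(u-v),\qquad\forall M\in\mathcal M(u). \tag{3}$$

They use $\mathcal M$ because the Clarke Jacobian is much harder to calculate.

Such substitutes have since been developed for the clustered lasso [21], SLOPE [22] and the fused graphical lasso [32], and they remain in use in recent work [6, 30]. Exact results are less common. Block averaging formulas for the derivative at generic points appear in [29, 7, 3]. The B-subdifferential of a polyhedral projector can be studied through its critical cone [24], and Li, Lin and Toh [19] recently determined the B-subdifferential for the affine-constrained $\ell_1$ norm. The Clarke Jacobian is the convex hull of the B-subdifferential, which can have exponentially many elements even on a path. To our knowledge, neither a linear description of this hull nor the size such a description must have has been determined for (1).

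We answer both questions for the whole class (2), the second up to a polynomial. To each point $v$ we attach a preorder on $[n]$ and a number $N(v)$, which counts the connected convex sets in its nontrivial components. Let $\mathrm{xc}$ denote the least number of inequalities in a linear description of a polytope, with auxiliary variables allowed. Our main result, Theorem 2, states that

$$N(v)^c\ \le\ \mathrm{xc}\big(\partial\mathrm{Prox}_p(v)\big)\ \le\ 3N(v)^2 \tag{4}$$

whenever the Clarke Jacobian is not a single matrix. Here $c>0$ is an absolute constant, and the upper bound comes from an explicit system. On the way, Theorem 1 extends [20, Theorem 1] to (2), with the smallest possible multifunction and an explicit neighborhood. It also repairs the symmetry assertion of that theorem, which can fail at the soft threshold (Remark 2).

Theorem 1 is assembled from classical material: tight sets of submodular functions [11, 2], the decomposition of proximal mappings [10, 31], and the faces of order polytopes [13, 28]. The upper bound in (4) turns a recursion into a linear system in the manner of Martin, Rardin and Campbell [23]. Most of the work is in the lower bound. Its starting point is the exponential bound for the correlation polytope, due to Fiorini et al. [9] and sharpened by Kaibel and Weltge [17]. The difficulty is to find a correlation polytope of order proportional to $\log N(v)$ for an arbitrary preorder. Bounds in a similar spirit, for correlation polytopes of graphs in terms of treewidth, were obtained in [1]. Convex hulls of block averaging matrices without an order constraint are studied in [4].

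The paper proceeds as follows. Section 2 collects facts on ordered sets and extension complexity. The B-subdifferential is computed in Section 3, and (4) is proved in Section 4. Section 5 specializes the results to paths, complete graphs and bipartite graphs, and Section 6 concludes.

We close the introduction with some notation. For $S\subseteq[n]$, we write $\mathbf 1_S$ for its indicator vector and $s(S):=\sum_{i\in S}s_i$. The unit vectors are $e_1,\dots,e_n$. For a nonempty set $S$ and a family $\sigma$ of disjoint nonempty sets, let

$$E_S:=\frac{1}{|S|}\mathbf 1_S\mathbf 1_S^T,\qquad M_\sigma:=\sum_{S\in\sigma}E_S .$$

The proximal mapping is $\mathrm{Prox}_p(v):=\arg\min_x\{p(x)+\frac12\|x-v\|^2\}$. Its B-subdifferential $\partial_B\mathrm{Prox}_p(v)$ is the set of limits of its Jacobians at points of differentiability tending to $v$. Its Clarke Jacobian is $\partial\mathrm{Prox}_p(v):=\mathrm{conv}\,\partial_B\mathrm{Prox}_p(v)$.

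## 2 Preliminaries

In this section, we introduce the partitions that will index the Jacobians, and recall how the size of a linear description is measured.

### 2.1 Tubes and admissible partitions

Let $\preceq$ be a preorder on $[n]$. Its equivalence classes are called *atoms*. Connectedness and components of a subset refer to the graph that joins comparable elements. A set $S$ is *convex* if $i\preceq j\preceq k$ and $i,k\in S$ imply $j\in S$. Following [12], a nonempty connected convex set is called a *tube*.

An *upset* of $S$ is a subset $U$ such that $i\in U$, $j\in S$ and $i\preceq j$ imply $j\in U$. *Downsets* are defined in the same way. We write ${\uparrow}S$ and ${\downarrow}S$ for the upset and downset generated by $S$.

The *quotient digraph* of a partition has an arc from a block $S$ to a different block $S'$ whenever $i\preceq j$ for some $i\in S$ and $j\in S'$. A partition of a convex set is *admissible* if its blocks are connected and its quotient digraph is acyclic. The empty family is the admissible partition of $\emptyset$. The following facts are immediate from the definition.

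- **(P1)** The blocks of an admissible partition are tubes. If $U$ is an upset of a convex set $S$, then admissible partitions of $U$ and $S\setminus U$ together form an admissible partition of $S$.
- **(P2)** Merging a set of blocks preserves admissibility if their union is connected and no directed path leaves this set of blocks and returns to it. In particular, a tube and the atoms outside it form an admissible partition.
- **(P3)** Let $\mathcal O:=\{d\in\Re^n\mid d_i\le d_j\text{ whenever }i\preceq j\}$. For $d\in\mathcal O$, let $\pi(d)$ consist of the components of the sets $\{i\mid d_i=t\}$, $t\in\Re$. The admissible partitions of $[n]$ are exactly the partitions $\pi(d)$.

For (P3), note that $d$ increases strictly along the arcs of $\pi(d)$, and that a topological numbering of the blocks of an admissible partition supplies a suitable $d$. This is the description of the faces of $\mathcal O$ due to Geissinger [13] and Stanley [28].

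A *split* of a tube $T$ is a partition $(D,U)$ of $T$ into two tubes such that $U$ is an upset of $T$.

**Lemma 1.** *Let $W$ be a nonempty proper upset of a tube $T$. Then $T$ has a split $(D,U)$ in which $U$ is a component of $W$ or $D$ is a component of $T\setminus W$.*

*Proof.* Form a graph on the components of $W$ and of $T\setminus W$, joining two of them if they contain comparable elements. This graph is connected and has at least two vertices. If $S$ is a leaf of one of its spanning trees, then both $S$ and $T\setminus S$ are connected. A component of $W$ is an upset of $T$, and a component of $T\setminus W$ is a downset of $T$. Hence $S$ and $T\setminus S$ form the required split. □

### 2.2 Extension complexity

The extension complexity $\mathrm{xc}(\mathcal P)$ of a polytope $\mathcal P$ is the least number of facets of a polytope that can be mapped affinely onto $\mathcal P$. It does not increase on passing to a face or to an affine image. If $\dim\mathcal P\ge1$, then $\mathrm{xc}(\mathcal P)\ge\dim\mathcal P+1$.

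It also does not increase under a *fractional map* $y\mapsto\mathcal L(y)/l(y)$, where $\mathcal L$ and $l$ are affine and $l>0$ on $\mathcal P$. To see this, pull $\mathcal L$ and $l$ back to a polytope $\widetilde{\mathcal P}$ that maps onto $\mathcal P$. The polytope $\{(y,1)/l(y)\mid y\in\widetilde{\mathcal P}\}$ is projectively equivalent to $\widetilde{\mathcal P}$, so it has the same number of facets, and it maps linearly onto the image of $\mathcal P$.

Let $\mathrm{COR}(m):=\mathrm{conv}\{\xi\xi^T\mid\xi\in\{0,1\}^m\}$ be the correlation polytope. We shall use the theorem of Kaibel and Weltge [17]:

$$\mathrm{xc}(\mathrm{COR}(m))\ge(3/2)^m,\qquad m\ge1. \tag{5}$$

## 3 The B-subdifferential of $\mathrm{Prox}_p(\cdot)$

In this section, we list the elements of $\partial_B\mathrm{Prox}_p(v)$ for $p$ as in (2). Recall that $f$ is the support function of the base polytope

$$\mathcal B:=\{s\in\Re^n\mid s(S)\le F(S)\ \ \forall S\subseteq[n],\ \ s([n])=F([n])\}.$$

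A set $S$ is *tight* for $s\in\mathcal B$ if $s(S)=F(S)$. We use two standard facts [11, 2]. Tight sets are closed under unions and intersections. Moreover, $s\in\partial f(x)$ if and only if $s\in\mathcal B$ and every upper level set $\{i\mid x_i\ge t\}$ is tight for $s$.

The function $\psi:=\mathrm{Prox}_g$ is continuous and piecewise affine, with slopes in $\{0,1\}$. Applying it coordinatewise, one has the decomposition [10, 31]

$$\mathrm{Prox}_p=\psi\circ\mathrm{Prox}_f. \tag{6}$$

Indeed, let $x=\mathrm{Prox}_f(v)$. Every upper level set of $\psi(x)$ is one of $x$, so $v-x\in\partial f(\psi(x))$. Adding the inclusions $x_i-\psi(x_i)\in\partial g(\psi(x_i))$ gives (6).

Fix $v\in\Re^n$, and put $x:=\mathrm{Prox}_f(v)$ and $s:=v-x$. Define a preorder by

$$i\preceq j\quad\Longleftrightarrow\quad x_i=x_j\ \text{ and every set that is tight for }s\text{ and contains }i\text{ also contains }j. \tag{7}$$

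The vector $x$ is constant on each component $C$ of this preorder. The one-sided slopes of $\psi$ at this constant determine the type of $C$ and its *allowed* subsets:

| type of $C$ | left slope | right slope | allowed subsets | case $g=\lambda_1\lvert\cdot\rvert$, $\lambda_1>0$ |
|---|---|---|---|---|
| free | 1 | 1 | $C$ | $\lvert x_i\rvert>\lambda_1$ |
| null | 0 | 0 | $\emptyset$ | $\lvert x_i\rvert<\lambda_1$ |
| $+$ | 0 | 1 | all upsets of $C$ | $x_i=\lambda_1$ |
| $-$ | 1 | 0 | all downsets of $C$ | $x_i=-\lambda_1$ |

A *pattern* is a family of sets obtained by choosing, in each component, an allowed subset and an admissible partition of it. Define

$$\mathcal J(v):=\{M_\sigma\mid\sigma\text{ is a pattern at }v\}.$$

Let $\gamma$ be the least distance between distinct points of the set formed by $x_1,\dots,x_n$ and the kinks of $\psi$. Let $\eta$ be the least positive value of $F(S)-s(S)$. With the convention $\min\emptyset=+\infty$, put

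$$r(v):=\min\{\gamma/2,\ \eta/n\}>0 .$$

Finally, let $\Pi_{\mathcal O}$ be the metric projector onto the cone $\mathcal O$ of the preorder (7), and define $\Phi:\Re^n\to\Re^n$ by $\Phi(h)_i:=\psi'\big(x_i;\Pi_{\mathcal O}(h)_i\big)$.

**Proposition 1.** *If $h\in\Re^n$ and $d=\Pi_{\mathcal O}(h)$, then $d=M_{\pi(d)}h$. If in addition $\|h\|_\infty<r(v)$, then*

$$\mathrm{Prox}_p(v+h)=\mathrm{Prox}_p(v)+\Phi(h).$$

*Proof.* Put $\zeta:=h-d$. For each block $T$ of $\pi(d)$, we have $d\pm\varepsilon\mathbf 1_T\in\mathcal O$ for small $\varepsilon>0$. Thus $\zeta(T)=0$, which is the first assertion.

Now let $\|h\|_\infty<r(v)$. We show that $s+\zeta\in\partial f(x+d)$. A set $S$ that is tight for $s$ is an upset, so $\mathbf 1_S\in\mathcal O$ and $\zeta(S)\le0$. For any other set,

$$\zeta(S)\le\sqrt n\,\|\zeta\|\le\sqrt n\,\|h\|\le n\|h\|_\infty<\eta .$$

Since $\zeta([n])=0$, we obtain $s+\zeta\in\mathcal B$.

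Truncating coordinates at $\pm\|h\|_\infty$ preserves $\mathcal O$ and does not increase the distance to $h$. Hence $\|d\|_\infty\le\|h\|_\infty<\gamma/2$. Let $S$ be a nonempty upper level set of $x+d$, and let $t:=\min_{i\in S}x_i$. Then $S$ is an upset, it is a union of blocks of $\pi(d)$, and

$$\{j\mid x_j>t\}\subseteq S\subseteq\{j\mid x_j\ge t\}.$$

For $i\in S$ with $x_i=t$, let $S_i$ be the smallest tight set for $s$ containing $i$. It lies in $\{j\mid x_j\ge t\}$, and its elements at level $t$ are those with $j\succeq i$. So $S_i\subseteq S$. Thus $S$ is the union of $\{j\mid x_j>t\}$ and the sets $S_i$, and is tight for $s$. As $\zeta(S)=0$, it is tight for $s+\zeta$.

Consequently $\mathrm{Prox}_f(v+h)=x+d$. The result follows from (6) and $\|d\|_\infty<\gamma$. □

**Theorem 1.** *Let $p$ be given by (2) and let $v\in\Re^n$.*

*(i) $\partial_B\mathrm{Prox}_p(v)=\mathcal J(v)$. This is a nonempty finite set of orthogonal projectors, so every element of $\partial\mathrm{Prox}_p(v)$ is symmetric and positive semidefinite.*

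*(ii) If $\|u-v\|_\infty<r(v)$, then $\mathcal J(u)\subseteq\mathcal J(v)$ and*

$$\mathrm{Prox}_p(u)-\mathrm{Prox}_p(v)=M(u-v),\qquad\forall M\in\partial\mathrm{Prox}_p(u).$$

*(iii) Let $\mathcal K$ be an upper semicontinuous multifunction with nonempty compact values such that, at every $u\in\Re^n$,*

$$\sup_{V\in\mathcal K(u+h)}\|\mathrm{Prox}_p(u+h)-\mathrm{Prox}_p(u)-Vh\|=o(\|h\|). \tag{8}$$

*Then $\mathcal J(v)\subseteq\mathcal K(v)$.*

*Proof.* (i) Given $h$, let $d=\Pi_{\mathcal O}(h)$. Keep the blocks of $\pi(d)$ in free components, those with $d>0$ in components of type $+$, and those with $d<0$ in components of type $-$. They form a pattern $\sigma$, and $\Phi(h)=M_\sigma h$ by Proposition 1. Thus $\Phi$ is a continuous selection of the finitely many linear maps in $\mathcal J(v)$. The Jacobian of such a selection, wherever it exists, is one of these maps [8, Chapter 4]. This proves $\partial_B\mathrm{Prox}_p(v)=\partial_B\Phi(0)\subseteq\mathcal J(v)$.

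Conversely, let $\sigma$ be a pattern. By (P1), adding the uncovered atoms gives an admissible partition $\pi$ of $[n]$. Choose $d\in\mathcal O$ with $\pi(d)=\pi$. Each component of type $+$ or $-$ is divided by $\sigma$ into an upset and a downset, one covered and the other not. Add a large constant to $d$ on the upset and subtract it on the downset. This preserves $d\in\mathcal O$ and $\pi(d)=\pi$, and makes $d$ positive on the upset and negative on the downset.

Consider the vectors $h=d'+\zeta$, where $d'$ is close to $d$ and constant on blocks, and $\zeta$ is a combination with positive coefficients of all $e_i-e_j$ with $i\preceq j$ in a common block. Then $d'\in\mathcal O$, the vector $\zeta$ is polar to $\mathcal O$, and $\zeta\perp d'$. Hence $\Pi_{\mathcal O}(h)=d'$ and $\Phi(h)=M_\sigma h$. Since the blocks are connected, these differences $e_i-e_j$ span the null space of $M_\pi$. So the vectors $h$ fill an open set. By positive homogeneity, $M_\sigma\in\partial_B\Phi(0)$.

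(ii) Let $h=u-v$. Proposition 1 and the first part of the proof give $\mathcal J(u)=\partial_B\Phi(h)\subseteq\mathcal J(v)$. By homogeneity, $\Phi'(\tilde h)\tilde h=\Phi(\tilde h)$ at every point $\tilde h$ of differentiability. Taking limits and convex combinations yields $Mh=\Phi(h)$.

(iii) Suppose that $M\in\mathcal J(v)\setminus\mathcal K(v)$. By upper semicontinuity and the proof of (i), there is an open ball $O$ on which $\mathrm{Prox}_p$ is affine with Jacobian $M$ and $M\notin\mathcal K(\cdot)$. The ball is covered by the countably many relatively closed sets

$$\{u\in O\mid\|(V-M)e_j\|\ge1/k\text{ for some }V\in\mathcal K(u)\},\qquad j\in[n],\ k=1,2,\dots$$

By Baire's theorem, one of them has an interior point $u$. Then (8) fails at $u$ along $h=te_j$. □

Part (iii) reflects the known principle that a semismooth derivative agrees generically with the ordinary one; compare [14].

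**Remark 1.** For the regularizer (1), write $s_i=\sum_j z_{ij}$ with $z_{ij}=-z_{ji}$ and $|z_{ij}|\le w_{ij}$, the sum being over the neighbors of $i$. Draw an arc $i\to j$ along an edge if $z_{ij}<w_{ij}$. Since $F(S)-s(S)$ is the sum of $w_{ij}-z_{ij}$ over the edges with $i\in S$ and $j\notin S$, a set is tight exactly when no arc leaves it, as in [25]. In particular, $x$ is nondecreasing along arcs. Hence (7) is reachability within the level sets of $x$, and can be read from any dual solution $z$.

**Remark 2.** For the classical fused lasso, Remark 1 gives $\mathcal J(v)\subseteq\mathcal M(v)$, with equality if no $|x_i|$ equals $\lambda_1$. The inclusion can be strict. Take $n=2$, $\lambda_1=\lambda_2=1$ and $v=(2,0)$, so that $x=(1,1)$ and $z=1$. Then

$$\mathcal J(v)=\{0,\ \mathrm{Diag}(1,0),\ I_2,\ E_{\{1,2\}}\}.$$

The set $\mathcal M(v)$ also contains $\mathrm{Diag}(0,1)$, which is outside $\mathrm{conv}\,\mathcal J(v)$. It further contains $\mathrm{Diag}(1,0)E_{\{1,2\}}$, which is not symmetric, contrary to the statement of [20, Theorem 1]. The algorithm of [20] is unaffected. For $\lambda_1>0$, the matrix it uses belongs to the pattern formed by the atoms of the free components, and so lies in $\partial_B\mathrm{Prox}_p(v)$.

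## 4 Linear descriptions of the Clarke Jacobian of $\mathrm{Prox}_p(\cdot)$

In this section, we prove (4). Call a component of (7) *active* if it has type $+$ or $-$, or if it is free and contains at least two atoms. Define

$$N(v):=\text{the number of tubes contained in active components}.$$

These tubes are exactly the sets that occur in some pattern but not in all. Thus $N(v)=0$ if and only if $\partial\mathrm{Prox}_p(v)$ is a single matrix.

### 4.1 An explicit description

We generate the patterns by splitting tubes repeatedly. Each tube $T$ in an active component gives a *state* $(T,\circ)$. If the component has type $+$ or $-$, it also gives a state $(T,*)$. A *rule* removes a state and replaces it as follows, where $(D,U)$ ranges over the splits of $T$:

$$\begin{aligned}
(T,\circ)&\ \longrightarrow\ \text{output }T\quad\text{or}\quad(D,\circ),(U,\circ);\\
(T,*)&\ \longrightarrow\ \text{output }T\quad\text{or}\quad\text{nothing}\quad\text{or}\quad(U,*)\quad\text{or}\quad(D,*),(U,\circ).
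\end{aligned}$$

In components of type $-$, the roles of $D$ and $U$ are exchanged. The *initial* state of an active component $C$ is $(C,\circ)$ if $C$ is free, and $(C,*)$ otherwise.

Let $\beta_\alpha=1$ if the state $\alpha$ is initial, and $\beta_\alpha=0$ otherwise. With one variable $y_\tau$ for each rule $\tau$, consider the system

$$y\ge0,\qquad\sum_{\tau\text{ removes }\alpha}y_\tau=\beta_\alpha+\sum_{\tau\text{ creates }\alpha}y_\tau\quad\text{for every state }\alpha. \tag{9}$$

Let $A_\tau:=E_T$ if $\tau$ outputs $T$, and $A_\tau:=0$ otherwise. Let $M^0$ be the sum of $E_C$ over the inactive free components.

**Proposition 2.** *The system (9) defines a polytope and has at most $3N(v)^2$ inequalities. Moreover,*

$$\partial\mathrm{Prox}_p(v)=\Big\{M^0+\sum_\tau y_\tau A_\tau\ \Big|\ y\text{ satisfies (9)}\Big\}.$$

*Proof.* Write $N=N(v)$. A split is determined by the unordered pair of its parts, so there are at most $\binom N2$ splits in total. The number of rules is therefore at most $3N+3\binom N2\le3N^2$.

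A *run* applies rules until no state remains. We claim that the runs from $(T,\circ)$ output exactly the admissible partitions of $T$. We also claim that, in type $+$, the runs from $(T,*)$ output exactly the admissible partitions of the upsets of $T$. Type $-$ is symmetric.

Every output has the stated form by (P1). For the converse, we use induction on $|T|$. The families $\{T\}$ and $\emptyset$ have their own rules, and two cases remain.

- Suppose that $\sigma$ partitions $T$ into at least two blocks. Apply Lemma 1 with $W$ a sink of the quotient digraph. Since blocks are connected, $D$ and $U$ are unions of blocks, and the rule creating two states applies.
- Suppose that $\sigma$ partitions a nonempty proper upset $W$. Apply Lemma 1 to $W$. If $U$ is a component of $W$, use the rule creating $(D,*),(U,\circ)$. If $D$ is a component of $T\setminus W$, use the rule creating $(U,*)$.

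The claims follow. Counting the rules used in a run from the initial states gives a solution of (9). By Theorem 1 and convexity, this proves the inclusion $\subseteq$.

Conversely, let $y$ satisfy (9). Perform a random run in which each state is removed by a rule chosen with probability proportional to $y_\tau$. By (9) and induction on decreasing $|T|$, the expected number of occurrences of a state $\alpha$ is $\sum_{\tau\text{ removes }\alpha}y_\tau$, and the expected number of uses of $\tau$ is $y_\tau$. In particular, states for which this sum vanishes never occur. Hence $M^0+\sum_\tau y_\tau A_\tau$ is the expectation of a random element of $\mathcal J(v)$. A run uses each rule at most once, so $y_\tau\le1$ and the solution set is bounded. □

### 4.2 Correlation polytopes obtained from faces

In this subsection and the next, we fix a component $C$ with at least two atoms. Let $Q$ be the partially ordered set of its atoms. We identify a subset of $Q$ with the union of its members, and put

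$$\mathcal P:=\mathrm{conv}\{M_\pi\mid\pi\text{ is an admissible partition of }C\},$$

$$X:=\mathrm{xc}(\mathcal P),\qquad Y:=X^{22},\qquad\delta:=\log_2Y .$$

Our aim is to show that $Q$ has at most $Y^{O(1)}$ tubes. All constants implied by $O(\cdot)$ are absolute.

The connected set $Q$ has at least $|Q|-1$ covering pairs, and each of them is a tube. Merging one such pair in the partition into atoms creates a nonzero entry that no other pair creates. Hence $\dim\mathcal P\ge|Q|-1$, and

$$X\ge|Q|\ge2. \tag{10}$$

The next lemma extracts from the downsets of an ordered set a cube whose dimension is proportional to the logarithm of their number.

**Lemma 2.** *Let $Z$ be a nonempty finite partially ordered set with $k$ downsets. There are an integer $m>\lfloor\log_2k\rfloor/12$ and an affine map $\phi:\Re^Z\to\Re^m$ such that*

$$\{\phi(\mathbf 1_I)\mid I\text{ is a downset of }Z\}=\{0,1\}^m .$$

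*Proof.* Let $m$ be the largest integer for which such a map exists, and let $\ell:=\lfloor\log_2k\rfloor$. Let $w$ be the largest size of an antichain in $Z$. Projecting onto such an antichain shows that $m\ge w\ge1$.

By Dilworth's theorem [5], $Z$ is a disjoint union of chains $Z_1,\dots,Z_w$. Encode a downset $I$ by $t=(|I\cap Z_j|)_{j=1}^w$, and let $\mathcal F$ be the set of these $k$ vectors. The coordinates of $\mathbf 1_I$ on $Z_j$ are the indicators of $t_j\ge1$, $t_j\ge2$, and so on. Thus every function of $t_j$ alone is an affine function of $\mathbf 1_I$.

Give $\mathcal F$ the uniform distribution. Let $\nu_j(t)$ be the conditional probability of the value $t_j$ given $t_1,\dots,t_{j-1}$. Since $\prod_j\nu_j(t)=1/k$, the nonnegative integers $\lfloor-\log_2\nu_j(t)\rfloor$ have sum at most $\ell$. They therefore take fixed values $\ell_1,\dots,\ell_w$ on a subset $\mathcal F'\subseteq\mathcal F$ with

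$$|\mathcal F'|\ge2^\ell\Big/\binom{\ell+w}{w}.$$

Fix $t\in\mathcal F'$ and $J\subseteq[w]$. Generate a vector from left to right, drawing the coordinates in $J$ from their conditional distributions and copying the others from $t$. Stop if the prefix has no extension in $\mathcal F$. A vector $t'\in\mathcal F'$ that agrees with $t$ outside $J$ is obtained with probability

$$\prod_{j\in J}\nu_j(t')\ge\prod_{j\in J}2^{-\ell_j-1}.$$

So there are at most $\prod_{j\in J}2^{\ell_j+1}$ such vectors.

Choose independent uniformly random functions $\chi_j:\{0,\dots,|Z_j|\}\to\{0,1\}^{\ell_j}$, and put $\chi(t):=(\chi_j(t_j))_{j=1}^w$. If $t'$ differs from $t$ exactly on $J$, then $\chi(t')=\chi(t)$ with probability $\prod_{j\in J}2^{-\ell_j}$. Hence the number $n_t$ of vectors $t'\in\mathcal F'$ with $\chi(t')=\chi(t)$ has expectation at most $\sum_J2^{|J|}=3^w$. Since $|\chi(\mathcal F')|=\sum_{t\in\mathcal F'}1/n_t$, Jensen's inequality gives a choice of $\chi$ with

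$$|\chi(\mathcal F)|\ge3^{-w}|\mathcal F'|.$$

This $\chi$ has at most $\ell$ binary coordinates, each affine in $\mathbf 1_I$. By the maximality of $m$, no $m+1$ of them take all $2^{m+1}$ joint values. The Sauer–Shelah lemma [27] then gives $|\chi(\mathcal F)|\le\sum_{i\le m}\binom\ell i\le\binom{\ell+m}{m}$. Using $w\le m$, we conclude that

$$2^\ell\le3^m\binom{\ell+m}{m}^2\le\big(3\mathrm e^2(1+\ell/m)^2\big)^m .$$

Since $2^\theta>3\mathrm e^2(1+\theta)^2$ for all $\theta\ge12$, we have $\ell/m<12$. □

**Proposition 3.** *Let $\pi_0$ be an admissible partition of $C$, let $R$ be one of its blocks, and let $Z$ be a set of other blocks. Suppose that $Z$ carries a partial order $\trianglelefteq$, not necessarily related to $\preceq$, with the following properties.*

*(a) For every downset $I$ of $(Z,\trianglelefteq)$, merging $R$ with the blocks in $I$ gives an admissible partition $\pi_I$.*

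*(b) In every admissible partition obtained from $\pi_0$ by mergers within $Z\cup\{R\}$, the members of $Z$ merged with $R$ form a downset of $(Z,\trianglelefteq)$.*

*(c) Members of $Z$ that are adjacent in the quotient digraph of $\pi_0$ are comparable under $\trianglelefteq$.*

*Then $(Z,\trianglelefteq)$ has at most $Y$ downsets.*

*Proof.* We may assume that $Z\ne\emptyset$. The inequalities $0\le M_{ij}\le M_{ii}$ hold on $\mathcal P$. At $M=M_\pi$, the first is an equality exactly when $\pi$ separates $i$ and $j$, and the second exactly when it does not. Consequently, the convex hull of the matrices of the partitions in (b) is a face $\mathcal P_1$ of $\mathcal P$.

Represent each member of $Z$ by one of its indices, and represent $R$ by an index $o$. By (b), the inequality $M_{ij}\ge M_{oj}$ holds on $\mathcal P_1$ for all distinct $i\trianglelefteq j$. It is strict at $M_\pi$ exactly when $i$ and $j$ share a block that does not contain $R$. Let $\mathcal P_2$ be the face of $\mathcal P_1$ on which all these inequalities are equalities. A connected block formed from two or more members of $Z$ contains an adjacent pair. Thus (a)–(c) give

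$$\mathcal P_2=\mathrm{conv}\{M_{\pi_I}\mid I\text{ is a downset of }(Z,\trianglelefteq)\}.$$

For $M=M_{\pi_I}$ and $\xi=\mathbf 1_I\in\{0,1\}^Z$, we have $M_{oo}>0$ and

$$\xi_i=\xi_i^2=M_{oi}/M_{oo},\qquad\xi_i\xi_j=M_{ij}/M_{oo}\quad(i\ne j).$$

Take $k$, $m$ and $\phi$ from Lemma 2. The entries of $\phi(\xi)\phi(\xi)^T$ are polynomials of degree at most two in $\xi$. Hence a fractional map with denominator $M_{oo}$ sends $\mathcal P_2$ onto $\mathrm{COR}(m)$. By (5), $(3/2)^m\le X$, and therefore $k<2^{12m+1}\le2X^{21}\le Y$. □

**Corollary 1.** *If $D$ is a nonempty connected downset of $Q$, then $\Delta(D):={\uparrow}D\setminus D$ has at most $Y$ downsets, and its antichains have at most $\delta$ elements. The same holds with the order reversed.*

*Proof.* Let $\pi_0$ consist of $R=D$ and the remaining atoms. Take $Z=\Delta(D)$ with the order of $Q$. For a downset $I$ of $Z$, the set $D\cup I$ is a tube, so (a) follows from (P2). Property (b) holds because blocks are convex, and (c) is clear. Distinct subsets of an antichain generate distinct downsets, which gives the bound $\delta$. Reversing the order does not change $\mathcal P$. □

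### 4.3 Counting the tubes

Corollary 1 bounds the number of ways to extend a connected downset upwards. To count all connected downsets, we must also control their minimal elements and the way these are linked.

Call the minimal elements of $Q$ *valleys*, and let $L(q)$ be the set of valleys $a\preceq q$. Comparable elements have nested sets $L(\cdot)$, which gives the following criterion.

- **(P4)** Every component of a downset $D$ contains a valley. Two valleys lie in the same component exactly when they are linked by a sequence of sets $L(q)$, $q\in D$, in which consecutive sets intersect.

For the next two lemmas, assume that there are at least two valleys. A *peak* is a maximal element $b$ of $Q$ with $|L(b)|\ge2$. Let $H$ be the bipartite graph on the valleys and peaks in which $b$ is adjacent to the members of $L(b)$. It is connected by (P4), and has at least three vertices.

For a vertex set $W$ of $H$, let $\Gamma(W)$ be the set of its neighbors outside $W$. For a peak $b$, let $Q_b:=\{q\in Q\mid L(q)\supseteq L(b)\}$. The next lemma uses the familiar principle that a graph whose spanning trees have few leaves is a subdivision of a small graph; see Kleitman and West [18].

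**Lemma 3.** *Every vertex set $W$ of $H$ satisfies*

$$|\Gamma(W)|\le2|W|+2\delta. \tag{11}$$

*There is a nonempty set $K$ of $O(\delta)$ vertices such that every vertex outside $K$ has degree two and lies on no 4-cycle, and $Q_b$ has a least element for every peak $b\notin K$.*

*Proof.* Take a spanning tree of $H$, and let $A$ be the set of its leaves that are peaks. The remaining vertices generate a connected downset $D$, and $A$ is an antichain in $\Delta(D)$. So $|A|\le\delta$ by Corollary 1. In the same way, at most $\delta$ leaves are valleys.

A tree with at least two vertices has $2+\sum_u\max\{\deg u-2,0\}$ leaves, and every forest in $H$ extends to a spanning tree. Hence every forest in $H$ satisfies

$$\sum_u\max\{\deg u-2,0\}\le2\delta, \tag{12}$$

with degrees taken in the forest. Joining each vertex of $\Gamma(W)$ to one neighbor in $W$ gives a forest, and (11) follows.

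Choose a maximal family of vertex-disjoint subgraphs isomorphic to $K_{1,3}$. By (12), its vertex set $W$ has at most $8\delta$ elements. Every vertex of degree at least three in $H$ lies in $W\cup\Gamma(W)$, so there are $O(\delta)$ such vertices. At most $2\delta$ vertices have degree one. Unless $H$ is itself a 4-cycle, every 4-cycle contains a vertex of degree at least three. Two applications of (11) then show that $O(\delta)$ vertices lie on 4-cycles.

It remains to consider the peaks $b$ that have degree two and lie on no 4-cycle. For such a peak, the only maximal element of the upset $Q_b$ is $b$. These upsets are therefore disjoint, and elements of different ones are incomparable. Call such a peak *forked* if $Q_b$ has two distinct minimal elements $q_b$ and $q_b'$.

Delete ${\uparrow}q_b'$ from $Q$ for every forked peak $b$. The remaining downset $D$ contains all valleys, all peaks that are not forked, and all the elements $q_b$. Since $L(q_b)=L(b)$, it is connected by (P4). The elements $q_b'$ form an antichain in $\Delta(D)$, so at most $\delta$ peaks are forked.

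Let $K$ consist of one arbitrary vertex, the vertices of degree other than two, the vertices on 4-cycles, and the forked peaks. □

The components of $H-K$ are paths, which we call *threads*. Each thread meets $\Gamma(K)$, so there are $O(\delta)$ threads by (11). They may be long, and the next proof applies Proposition 3 with a new order along them.

**Lemma 4.** *The graph $H$ has at most $Y^{O(1)}$ connected vertex sets.*

*Proof.* We first realize $H$ inside a quotient digraph. Number the vertices of $H$ with the valleys first. Define $\rho(q):=a$ if $L(q)=\{a\}$. Otherwise, let $\rho(q)$ be the first peak $b\succeq q$. The map $\rho$ fixes the vertices of $H$, and each $q$ is comparable with $\rho(q)$. Hence its fibers are connected.

Suppose that $q\preceq q'$ and $\rho(q)\ne\rho(q')$. Then $|L(q')|\ge2$, and there are two cases.

- If $|L(q)|=1$, then $\rho(q)$ is a valley adjacent to the peak $\rho(q')$.
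- If $|L(q)|\ge2$, then both images are peaks above $q$. They lie on a common 4-cycle, and $\rho(q)$ precedes $\rho(q')$.

The fibers therefore form an admissible partition. Its quotient digraph is $H$, directed from valleys to peaks, together with some arcs between peaks on a common 4-cycle. We identify each vertex of $H$ with its fiber.

By (10), at most $X^2$ connected vertex sets avoid $K$, since each is an interval of a thread. For a connected set $V$ meeting $K$, let $V_0$ be the union of $V\cap K$ and the threads contained in $V$. There are $2^{O(\delta)}$ possibilities for $V_0$. Moreover, $V_0$ is connected, because a path between vertices of $K$ traverses in full every thread that it enters.

Fix $V_0$. Let $P_1,\dots,P_t$ be the threads adjacent to $V_0$ but not contained in it, and let $n_i$ be the number of vertices of $P_i$. The set $V\setminus V_0$ lies in these threads. Each $V\cap P_i$ is the union of an initial and a final segment, both with fewer than $n_i$ vertices. Thus there are at most $\prod_in_i^2$ choices for $V$, and it suffices to prove that $\prod_in_i\le Y$.

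Let $R$ be the component of $H-(P_1\cup\dots\cup P_t)$ containing $V_0$. Order each $P_i$ starting from an end adjacent to $V_0$, and discard its last vertex. Let $(Z,\trianglelefteq)$ be the disjoint union of the resulting chains. It has $\prod_in_i$ downsets.

For each such downset $I$, the set $R\cup I$ is connected. No arc between two peaks leaves it, since 4-cycles lie in $K$. So every arc leaving it ends at a peak of some $P_i$, and this peak is a sink. By (P2), merging $R\cup I$ preserves admissibility.

Let $\pi_0$ be the partition obtained for $I=\emptyset$. We have just verified (a) of Proposition 3. On $Z\cup\{R\}$, the quotient digraph of $\pi_0$ is, apart from directions, a union of paths that start at $R$ and are otherwise disjoint. This gives (c), and also (b) because blocks are connected. Hence $\prod_in_i\le Y$, and $H$ has at most $X^2+2^{O(\delta)}Y^2=Y^{O(1)}$ connected vertex sets. □

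**Proposition 4.** *The ordered set $Q$ has at most $X^{O(1)}$ tubes.*

*Proof.* A tube $T$ equals ${\downarrow}T\cap{\uparrow}T$, and both of these sets are connected. By symmetry, it suffices to show that there are at most $Y^{O(1)}$ nonempty connected downsets $D$. If $Q$ has only one valley $a$, this follows from Corollary 1 applied to $\{a\}$. So assume that there are at least two.

Let $\rho$ be the map in the proof of Lemma 4, and put $V:=\rho(D)$. The set $S$ of valleys in $V$ is the set of valleys in $D$. If $q\in D$ and $|L(q)|\ge2$, then $\rho(q)$ is adjacent to all of $L(q)\subseteq S$. Hence $V$ is connected in $H$ by (P4). By Lemma 4, we may fix $V$ and count only the connected downsets with $\rho(D)=V$.

*Step 1: a common part with few components.* Let $b\in V\setminus K$ be a peak, say $b=\rho(q)$ with $q\in D$. Since $|L(b)|=2$, we have $L(q)=L(b)$. Thus $D$ contains the least element $q_b$ of $Q_b$. Let $D_0\subseteq D$ be the downset generated by $S$ and these elements $q_b$. It depends only on $V$.

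Let $W$ be the set of peaks in $V\cap K$. Valleys that are connected in $H$ within $V\setminus W$ are connected in $D_0$. If $W\ne\emptyset$, each component of $V\setminus W$ meets $\Gamma(W)$. By (11), the number $\kappa$ of components of $D_0$ is $O(\delta)$.

*Step 2: connecting the common part with few questions.* Start with $D':=D_0$. Scan the elements $q$ with $L(q)\subseteq S$ in the order of a fixed linear extension of $Q$. Skip $q$ if $L(q)$ lies in one component of $D'$, or if $q$ is above an element already rejected. Otherwise, ask whether $q\in D$. If so, replace $D'$ by $D'\cup{\downarrow}q$; if not, reject $q$.

Each positive answer decreases the number of components of $D'$, so there are fewer than $\kappa$ positive answers. A rejected element is not below an earlier rejected element, because of the scanning order. Nor is it above one, because it would have been skipped. The rejected elements thus form an antichain in $\Delta(D)$, and there are at most $\delta$ negative answers. The final set $D'$ is determined by $V$ and the sequence of answers, which leaves $2^{O(\delta)}$ possibilities.

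*Step 3: completion.* No element of $D$ is above a rejected element. Hence, at the end of the scan, $L(q)$ lies in one component of $D'$ for every $q\in D$. Since $D$ is connected, so is $D'$, by (P4). Every element of $D$ is above a valley in $S\subseteq D'$, so $D\setminus D'$ is a downset of $\Delta(D')$. By Corollary 1, there are at most $Y$ choices for it.

Altogether there are at most $Y^{O(1)}\cdot2^{O(\delta)}\cdot Y=Y^{O(1)}$ connected downsets. □

We can now prove the main theorem of the paper.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every regularizer $p$ of the form (2) and every $v\in\Re^n$ with $N(v)\ge1$,*

$$N(v)^c\ \le\ \mathrm{xc}\big(\partial\mathrm{Prox}_p(v)\big)\ \le\ 3N(v)^2 .$$

*In particular, the number of inequalities in (9) is bounded by a fixed polynomial in the number of inequalities of a smallest linear description of $\partial\mathrm{Prox}_p(v)$.*

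*Proof.* The upper bound is Proposition 2. For the lower bound, let $X_v:=\mathrm{xc}(\partial\mathrm{Prox}_p(v))$. By Theorem 1, the Clarke Jacobian is the product of one polytope for each component, and the factor of an active component has positive dimension. Hence $X_v\ge2$, and there are fewer than $X_v$ active components.

An active component with one atom has one tube. For any other active component, the polytope $\mathcal P$ of Section 4.2 is the face of its factor on which all row sums attain their upper bound $1$. So $\mathrm{xc}(\mathcal P)\le X_v$, and the component has at most $X_v^{O(1)}$ tubes by Proposition 4. Summing over the active components gives $N(v)\le X_v^{O(1)}$. □

## 5 Consequences for fused lasso regularizers

In this section, we return to (1). We first remove the auxiliary variables for the classical fused lasso and the clustered lasso, and then examine graphs for which no small description exists.

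### 5.1 Results for paths and complete graphs

Call the preorder (7) *sequential* if it is generated by relations between consecutive indices. By Remark 1, this always holds on a path. On a complete graph, any two indices in a level set of $x$ are comparable, so it holds after the indices have been sorted.

For a sequential preorder, the tubes are the intervals $[a,b]\subseteq[n]$ that lie in one component and are unions of atoms. Any family of disjoint tubes has an acyclic quotient digraph. Indeed, the leftmost block $[a,b]$ on a cycle would give $b\preceq b+1\preceq b$, so that $[a,b]$ would cut an atom.

For a symmetric matrix $M$, with out-of-range entries taken to be zero, define

$$y_{ab}:=(b-a+1)\big(M_{ab}-M_{a-1,b}-M_{a,b+1}+M_{a-1,b+1}\big)\quad(a\le b),\qquad\mu_i:=\sum_{j=1}^nM_{ij}.$$

**Theorem 3.** *Suppose that (7) is sequential. A symmetric matrix $M$ belongs to $\partial\mathrm{Prox}_p(v)$ if and only if the following conditions hold.*

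*(i) $y_{ab}\ge0$ for all $a\le b$, and $y_{ab}=0$ unless $[a,b]$ is a tube.*

*(ii) $\mu_i\le1$ for all $i$, with $\mu_i=1$ in free components and $\mu_i=0$ in null components.*

*(iii) If $|i-j|=1$ and $i\preceq j$, then $\mu_i\le\mu_j$ in components of type $+$, and $\mu_i\ge\mu_j$ in components of type $-$.*

*Given the preorder and the types, membership can thus be tested in $O(n^2)$ operations.*

*Proof.* For $M=E_{[a,b]}$, we have $y_{ab}=1$ and all other coordinates of $y$ vanish. These matrices therefore form a basis of the symmetric matrices, and in general

$$M=\sum_{a\le b}y_{ab}E_{[a,b]},\qquad\mu_i=\sum_{a\le i\le b}y_{ab}.$$

Conditions (i)–(iii) hold for every pattern, so they are necessary.

For sufficiency, we assign to each interval $[a,b]$ a set $\Omega_{ab}\subseteq[0,1)$ of measure $y_{ab}$, so that overlapping intervals receive disjoint sets. All sets will be finite unions of intervals of the form $[\theta,\theta')$. Write $\Omega_i:=\bigcup_{a\le i\le b}\Omega_{ab}$ and $\Omega_0:=\emptyset$.

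Proceed from left to right. For the intervals starting at $i+1$, first use the sets released by the intervals ending at $i$. Use the complement of $\Omega_i$ only after these are exhausted. There is enough room because $\mu_{i+1}\le1$. By construction, one of $\Omega_i$ and $\Omega_{i+1}$ contains the other, and their measures are $\mu_i$ and $\mu_{i+1}$.

For $\theta\in[0,1)$, let $\sigma_\theta:=\{[a,b]\mid\theta\in\Omega_{ab}\}$. By (i), this is a family of disjoint tubes. By (ii), it covers the free components and avoids the null ones. By (iii) and the nesting of consecutive sets $\Omega_i$, it covers an upset of each component of type $+$ and a downset of each component of type $-$. Hence $\sigma_\theta$ is a pattern, and

$$M=\int_0^1M_{\sigma_\theta}\,d\theta\in\mathrm{conv}\,\mathcal J(v). \qquad\square$$

### 5.2 Results for bipartite graphs

Let $N_G$ denote the number of nonempty connected vertex sets of $G$.

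**Corollary 2.** *Let $p$ be given by (1), where $G$ is connected and bipartite and $n\ge2$. Then*

$$N_G^{\,c}\le\max_{v\in\Re^n}\mathrm{xc}\big(\partial\mathrm{Prox}_p(v)\big)\le3N_G^2 .$$

*The upper bound holds for every graph. Moreover, deciding whether a rational matrix belongs to $\partial\mathrm{Prox}_p(v)$ is NP-hard, even for stars with unit weights and $\lambda_1=0$.*

*Proof.* By Remark 1, a tube containing $i\preceq j$ contains a path of $G$ from $i$ to $j$. Hence tubes are connected in $G$, and $N(v)\le N_G$.

Let $V_1$ and $V_2$ be the two sides of $G$. Put $z_{ij}:=w_{ij}$ and $z_{ji}:=-w_{ij}$ on each edge with $i\in V_1$ and $j\in V_2$, and let $s_i:=\sum_jz_{ij}$. Take $x=t\mathbf 1_{[n]}$ with $t>\lambda_1$, and $v:=x+s$. Then $x=\mathrm{Prox}_f(v)$, and each edge gives exactly one arc, directed from $V_2$ to $V_1$. There is a single component, it is free, and all its subsets are convex. Thus $N(v)=N_G$, and the bounds follow from Theorem 2.

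Now let $G$ be a star with center $o$ and $m$ leaves, and take this $v$ with $t=1$. A pattern merges the center with an arbitrary set of leaves and keeps the other leaves as singletons. The fractional map $M\mapsto\Xi$ given by

$$\Xi_{ii}:=M_{oi}/M_{oo},\qquad\Xi_{ij}:=M_{ij}/M_{oo}\quad(i\ne j)$$

therefore sends $\partial\mathrm{Prox}_p(v)$ onto $\mathrm{COR}(m)$. On the symmetric matrices with unit row sums and $M_{oo}>0$, this map is injective, since $1/M_{oo}=1+\mathrm{tr}\,\Xi$. Every rational symmetric $\Xi$ with nonnegative diagonal has a preimage there, computable in polynomial time. This reduces membership in $\mathrm{COR}(m)$, which is NP-complete [26], to membership in $\partial\mathrm{Prox}_p(v)$. □

**Remark 3.** Stars and square grids have $N_G=2^{\Theta(n)}$. For a grid, the first column and every third row form a connected set, to which any subset of its $\Omega(n)$ neighbors can be added. So the Clarke Jacobian for two-dimensional anisotropic total variation requires $2^{\Theta(n)}$ inequalities in the worst case. For the star, this is consistent with the usual link between hard membership and hard optimization problems [15], but the size bound needs no complexity assumption.

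## 6 Conclusion

In this paper, we replaced the substitute Jacobian of [20] by the exact B-subdifferential and Clarke Jacobian, for all regularizers of the form (2). The exact local expansion is retained on an explicit neighborhood. At every point, the number of tubes determines the size of a smallest linear description of the Clarke Jacobian up to a polynomial, and the system (9) attains this size up to a polynomial. The exponent $c$ produced by our proof is small, and we have not determined its best value.
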